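\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage[round,authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cP}{\mathcal P}
\newcommand{\cX}{\mathcal X}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cov}{\operatorname{cov}_m}
\newcommand{\Leb}{\operatorname{Leb}}

\title{Guide Reuse Is Almost Always Cheap: SCOPE Has Coverage Error $O(1/m)$ for Almost Every Data Density}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Using one held-out sample both to shape a nonconformity score and to calibrate it saves data but breaks exchangeability. For SCOPE, the method of Moslemi, Liang and Shahbaba, the stated guarantee with $m$ guide observations is a coverage loss of order $\sqrt{\log m/m}$, and the underlying class-complexity bound cannot fall below order $m^{-1/2}$. We prove that the unmodified procedure has two-sided coverage error $O(1/m)$, the order of split conformal prediction. This holds for every training set and random seed, and for an open, dense, full-measure set of data densities in a nonparametric class. No eigengap, sampler stability or margin condition is assumed. The key observation is that a tame algorithm is irregular only on a lower-dimensional set of inputs, which the population statistics of almost every distribution avoid. The exceptional set cannot be removed: we exhibit a distribution under which SCOPE undercovers by order $m^{-1/2}$. The $O(1/m)$ rate extends to a general family of tuning procedures built from adaptively chosen averages.
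\end{abstract}

\section{Introduction}

Split conformal prediction calibrates a fixed score on $m$ held-out observations. When the scores have no ties, its coverage is within $1/(m+1)$ of the nominal level \citep{lei2018}. This argument no longer applies if the same observations also help to build the score.

SCOPE \citep{moslemi2026} reuses its held-out \emph{guide set} heavily. Guide gradients select a subspace for MCMC, guide memberships refine it, and the guide likelihood chooses between two fitted predictives. The same observations then set the threshold. Theorem~1 of that paper bounds the coverage loss by $2\mathfrak R_m$, where $\mathfrak R_m$ is the Rademacher complexity of a class containing all possible regions. For a fixed configuration this gives
\begin{equation}
\text{coverage}\ \ge\ 1-\alpha-O\!\left(\sqrt{\frac{(Dr+N_sr)\log m}{m}}\right),
\label{eq:old}
\end{equation}
with $D$ network parameters, maximal rank $r$ and $N_s$ retained states.

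A class-complexity bound treats the algorithm as if it searched for the region that overfits most. SCOPE reads the guide set only through a fixed number of averages and quantiles, and one observation typically moves such a statistic by about $1/m$. This suggests a much smaller error. The obstacle is the computation between these statistics. Eigenvectors, rank selection, Metropolis decisions, membership indicators and the choice of anchor are all discontinuous. We show that, for almost every distribution, these discontinuities do not affect the rate.

We make four contributions.
\begin{enumerate}[leftmargin=1.35em,itemsep=0.5mm]
\item \textbf{The split-conformal rate for SCOPE.} The two-sided coverage error is $O(1/m)$ for almost every density in a nonparametric class (Theorem~\ref{thm:main}). The algorithm is unchanged, and ReLU networks and mixture likelihoods are included.
\item \textbf{A bound without class complexity.} For regular sequences of averages and quantiles, we give a finite-sample $O(1/m)$ bound in which no parameter count appears (Theorem~\ref{thm:regular}).
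\item \textbf{Other tuning procedures.} The almost-everywhere result also holds for definable procedures built from finitely many Lipschitz averages (Theorem~\ref{thm:general}).
\item \textbf{Sharpness.} For SCOPE itself, the two-sided rate $1/m$ is attained, and at some exceptional distributions the loss has order $m^{-1/2}$ (Proposition~\ref{prop:sharp}).
\end{enumerate}
Bound~\eqref{eq:old} holds for every distribution, and ours does not. The last contribution shows that no improvement of the exponent can.

\section{Related Work}

\paragraph{Class-complexity bounds.}
\citet{yang2025} bound the cost of selecting among finitely many scores. \citet{bai2022} treat VC classes, and \citet{zeng2025} study parameter tuning on the calibration set. These bounds, like that of \citet{moslemi2026}, rest on uniform convergence. The VC bound already removes the logarithm from~\eqref{eq:old}, at the price of a different constant, so $m^{-1/2}$ is the rate to beat. \citet{liang2024} restore validity after selection by changing the prediction set. We analyse the original set.

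\paragraph{Stability and second-order coverage error.}
Our replacement argument follows the stability approach of \citet{bousquet2002}. \citet{barber2021} show that in-sample calibration is approximately valid when stability is assumed, and \citet{cho2026} obtain stability from differential privacy. Errors inversely proportional to the sample size are classical for plug-in prediction in correctly specified parametric models \citep{barndorff1996}. They also occur in linear quantile regression \citep{bai2021}. We allow a misspecified model, add no noise, and derive stability from the structure of the algorithm. Viewing an algorithm as a sequence of adaptive queries is standard in adaptive data analysis \citep{dwork2015}.

\paragraph{Tame geometry.}
\citet{moslemi2026} use o-minimality to count membership patterns. We use it to show that irregular inputs are rare, an idea familiar from generic optimality conditions in optimisation \citep{bolte2011}. The difficulty here is that the inputs are not free parameters: they are mutually dependent functionals of the data distribution. Lemma~\ref{lem:sets} adapts a curve-length argument of \citet{kurdyka1998}. Our proof of negligibility follows the line-by-line idea of \citet{aronszajn1976}.

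\section{Problem Setup}
\label{sec:setup}

Fix $\alpha\in(0,1)$. As in \citet{moslemi2026}, we condition on the training set and on all algorithmic random numbers. The guide observations $Z_i=(X_i,Y_i)$, $i\le m$, are i.i.d.\ from $P$, with empirical measure $P_m$. We write $Pf=\int f\,dP$ and $k=\lceil(m+1)(1-\alpha)\rceil$. The probability that a new observation from $P$ falls in the fitted region is $\cov(P)$.

\paragraph{Model.}
\emph{Definable} means first-order definable in the real exponential field. The observation space is $\cZ=\cX\times\R$, where $\cX\subset\R^d$ is bounded, open and definable. The network may receive any bounded definable function of $x$, which accommodates categorical covariates. The density $p_\theta(y\mid x)$ is a finite Gaussian mixture. Its means, positive scales and positive weights are computed by a fixed, locally Lipschitz, definable network with ReLU, softplus, sigmoid or $\tanh$ activations. This is the model family behind~\eqref{eq:old}.

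Put $\rho_\theta=-\log p_\theta$. For an anchor $\theta_\star$ with curvature metric $H_\star\succ0$, let
\[
s(z)=\rho_{\theta_\star}(z),\qquad
G(z)=H_\star^{-1/2}\,\nabla_\theta\rho_{\theta_\star}(z)\,\nabla_\theta\rho_{\theta_\star}(z)^\top H_\star^{-1/2},
\]
with gradients given by back-propagation.

\paragraph{The procedure.}
For each of its two anchors, VI and MAP, SCOPE builds a candidate in five stages. The constants $c_h,h_{\min}>0$ and $\lambda\in(0,1]$ are fixed.
\begin{enumerate}[leftmargin=1.6em,itemsep=0.5mm]
\item Compute the empirical $(1-\alpha)$-quantile $q_0$ of $s$, the median $\mu$ of $s$, and the median $\tau$ of $|s-\mu|$.
\item With $w=\exp\{-(s-q_0)^2/(2\max(c_h\tau,h_{\min})^2)\}$, compute $M_0=P_m[wG]/P_mw$.
\item Run the pilot chain to obtain states $\Phi_l(M_0)$, $1\le l\le N_0$. Compute the empirical $(1-\alpha)$-quantile $q_l$ of each score $\rho_l=\rho_{\Phi_l(M_0)}$.
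\item With $\nu=N_0^{-1}\sum_l\one\{\rho_l\le q_l\}$ and $u=4\nu(1-\nu)$, compute
\[
M_1=\lambda M_0+(1-\lambda)P_m[uG]/P_mu,
\]
or set $M_1=M_0$ if $P_mu=0$.
\item Run the main chain and the guarded completion to obtain $2N_s$ parameter vectors $\Psi(M_1)$. Let $R$ be the negative logarithm of their average density, and let $q$ be the $k$th smallest guide value of $R$, with $q=\infty$ if $k>m$.
\end{enumerate}
SCOPE reports $\{R\le q\}$ for the candidate with the smaller $P_mR$. The maps $\Phi$ and $\Psi$ contain the eigendecomposition, the rank rule, MALA with its adaptation, and the guard. We work in exact arithmetic, with a definable convention for choosing eigenvectors. Both maps are then definable, and Theorem~\ref{thm:main} uses nothing else about them.

\paragraph{Data distributions.}
Let $\cP$ be the set of laws on $\cZ$ with $Py^4<\infty$ whose log-density is bounded on every set $\cX\times[-L,L]$. The density need not be continuous or related to the model. We give $\cP$ the topology of the distance $\|\log p-\log p'\|_\infty$.

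A \emph{series prior} is the law of the random density
\[
p_\xi\ \propto\ p_0\exp\Big(\sum_{i\ge1}\xi_ih_i\Big).
\]
Here $p_0\in\cP$, the functions $h_i$ are bounded by one and have dense span in $L^2(p_0)$, and the $\xi_i$ are independent, have Lebesgue densities and are almost surely absolutely summable. Examples include arbitrarily small Gaussian series perturbations of any $p_0$. A subset of $\cP$ is \emph{null} if it has probability zero under every series prior.

\section{Coverage under Guide Reuse}

\subsection{The Rate for Almost Every Distribution}

\begin{theorem}[Split-conformal rate for SCOPE]
\label{thm:main}
For every training set and every value of the algorithmic random numbers, there is an open dense set $\cP^\circ\subset\cP$ with null complement and the following property. For each $P\in\cP^\circ$ there is $C_P<\infty$ such that
\[
\big|\cov(P)-(1-\alpha)\big|\le\frac{C_P}{m}\qquad\text{for all }m\ge1.
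\]
\end{theorem}

No choice of class in the Rademacher bound gives this rate. For $P\in\cP$, any admissible class contains the constant function $1$ and an indicator $g$ with $Pg=1/2$, because it includes all thresholds. With Rademacher signs $\sigma_i$, it follows that
\[
2\mathfrak R_m\ \ge\ \frac1m\,\E\Big|\sum_i\sigma_i\{1-g(Z_i)\}\Big|\ \ge\ \frac{c}{\sqrt m}.
\]

\subsection{Regular Guide Programs}

A \emph{guide program} computes answers $\widehat t_1,\ldots,\widehat t_J$ in order. Step $j$ has a function $\psi_j(t,z)$ that depends on $t$ only through $t_{<j}$, and is of one of two types.
\begin{itemize}[leftmargin=1.35em,itemsep=0.5mm]
\item An \emph{averaging step} returns $\widehat t_j=P_m\psi_j(\widehat t,\cdot)$, which may be a vector.
\item A \emph{quantile step} at level $\beta_j\in(0,1)$ returns an order statistic of the values $\psi_j(\widehat t,Z_i)$, or a fixed convex combination of two adjacent ones, with fixed ranks within $2$ of $\beta_jm$.
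\end{itemize}
The last step returns the $k$th order statistic, with $\beta_J=1-\alpha$, and the region is $\{\psi_J(\widehat t,\cdot)\le\widehat t_J\}$. Using $P$ in place of $P_m$ gives the population answers $t^*=t(P)$. We write $|t|=\max_j\|t_j\|_2$ and assume that the suprema below are measurable, as they are for definable programs.

The program is \emph{$K$-regular at $P$}, for $K\ge1$, if the following conditions hold on each set $U_j=\{t:|t_{<j}-t^*_{<j}|\le1/K\}$.
\begin{enumerate}[label=(\alph*),leftmargin=1.8em]
\item At an averaging step, $\|\psi_j\|\le K$. Moreover, for all $t\in U_j$ and $\delta>0$,
\[
P\,\Omega_j(t,\delta,\cdot)\le K\delta,\quad\text{where}\quad
\Omega_j(t,\delta,z)=\sup_{t'\in U_j,\ |t'-t|\le\delta}\|\psi_j(t',z)-\psi_j(t,z)\|.
\]
\item At a quantile step, let $V_j=[t_j^*-1/K,\,t_j^*+1/K]$. The function $\psi_j$ clipped to $V_j$ is $K$-Lipschitz in $t$, uniformly in $z$. For each $t\in U_j$, the law of $\psi_j(t,Z)$ has a density between $1/K$ and $K$ on $V_j$.
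\end{enumerate}
Condition~(a) allows discontinuous weights such as $u$.

\begin{theorem}[Coverage of regular programs]
\label{thm:regular}
If a guide program with $J$ steps is $K$-regular at a law $P$, then
\[
|\cov(P)-(1-\alpha)|\le C/m\qquad\text{for all }m\ge1,
\]
where $C$ depends only on $K$ and $J$.
\end{theorem}

One SCOPE candidate is a program with $J=N_0+6$. Thus $D$, $r$ and $N_s$ enter this bound only through $K$.

\subsection{Why Regularity Is Typical}

Definable maps are smooth outside a lower-dimensional set. This alone does not prove Theorem~\ref{thm:main}, because the population answers satisfy identities that could trap them in that set. For example, a change in $M_0$ moves the pilot states, and the resulting change in $u$ could cancel its effect on $M_1$.

The proof addresses this in two parts. First, for almost every $P$, any condition on the answers that is definable from the program's constants and holds at $P$ also holds near $P$ (Lemma~\ref{lem:generic}). Second, we construct nearby laws at which the regularity conditions hold (Lemma~\ref{lem:smooth}). The construction moves mass in the far tail of the response, which steers $M_0$ without changing the relevant quantiles of any fixed score.

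\subsection{Other Tuning Procedures}

\begin{theorem}[Definable averaging procedures]
\label{thm:general}
Let $\cZ=(0,1)^d$, and let $\cP$ be the set of laws with bounded log-density. Consider a guide program whose first $J-1$ steps are averages. Suppose that $\psi_j(t,z)=F_j(\Theta_j(t_{<j}),z)$ for every $j$, where $\Theta_j$ is any definable map and $F_j$ is definable and locally Lipschitz on $\R^{n_j}\times[0,1]^d$. Suppose also that every level set of every $F_J(\theta,\cdot)$ is Lebesgue-null. Then the conclusion of Theorem~\ref{thm:main} holds.
\end{theorem}

Subject to the last condition, this covers a fixed number of full-batch gradient or Newton steps on a smooth definable loss, principal components, and selection among finitely many such fits by average loss.

\section{Sharpness}

Consider SCOPE with the one-parameter model $p_\theta(y\mid x)=\mathcal N(y;\theta,1)$. The active subspace is then all of $\R$, with the positive unit eigenvector, and the completion vanishes. The two candidates therefore have fixed scores $R_1,R_2$. Suppose that the smallest and largest retained states of the first chain lie strictly below the respective states of the second. This has positive probability when the chains use independent random numbers.

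\begin{proposition}[Both rates occur]
\label{prop:sharp}
In this setting the following statements hold.
\begin{enumerate}[label=(\roman*),leftmargin=2em,itemsep=0.5mm]
\item There are $P\in\cP$ and $c>0$ with $\cov(P)=1-\alpha-(c+o(1))/\sqrt m$.
\item If $P\in\cP$ and $PR_1\ne PR_2$, then $\limsup_m m\,|\cov(P)-(1-\alpha)|>0$.
\end{enumerate}
\end{proposition}

\section{Discussion and Conclusion}

The worst-case coverage error of SCOPE has order $m^{-1/2}$, but its error is $O(1/m)$ at almost every density in $\cP$. At those densities, a separate calibration set does not improve the order of the two-sided error.

The result has limitations. The constant $C_P$ depends on the distribution, the configuration and the seed. We do not evaluate it, and it cannot be bounded uniformly in $P$. Theorem~\ref{thm:main} therefore does not certify coverage at a particular sample size. The class $\cP$ excludes discrete responses and unbounded covariates, for which the bound of \citet{moslemi2026} remains available. Estimating the coefficient of $1/m$ from the guide set, and correcting the threshold accordingly, would be a useful next step.

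\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:regular}}
\label{app:regular}

We may assume that $m$ is large. Let $I$ be a set of $n\le J+1$ indices. A \emph{refill} is any sample that agrees with the guide set outside $I$. Fix $\varepsilon\le1/(10K^2)$. Constants $C$ depend only on $K$, $J$ and $\varepsilon$.

\paragraph{Localisation.}
Let $\cE_I$ be the event that two things hold for every refill. First, $|\widehat t-t^*|\le\varepsilon$. Second, at each quantile step, all order statistics with ranks within $n+2$ of $\beta_jm$ lie within $\varepsilon$ of $t_j^*$. This event depends only on the observations outside $I$. We claim that
\begin{equation}
\Prb(\cE_I^c)\le C/m.
\label{eq:local}
\end{equation}
Put $\varepsilon_j=\varepsilon(4K)^{j-J}$, and suppose that the first $j-1$ answers of every refill have error at most $\varepsilon_{j-1}$. At an averaging step, the next error is at most
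\[
\|(P_m-P)\psi_j(t^*,\cdot)\|+P_m\Omega_j(t^*,\varepsilon_{j-1},\cdot)+2Kn/m.
\]
The middle term has mean at most $\varepsilon_j/4$. By Chebyshev's inequality, the total is at most $\varepsilon_j$ except with probability $C/m$.

At a quantile step, the lower density bound and Chebyshev's inequality place the relevant order statistics of $\psi_j(t^*,\cdot)$ within $\varepsilon_j/2$ of $t_j^*$, for every refill, except with probability $C/m$. Substituting the refill's answers moves the clipped scores by at most $\varepsilon_j/4$. Induction proves~\eqref{eq:local}.

\paragraph{Sensitivity.}
Let $t^\circ=t^\circ(I)$ be the answers of the refill that places a fixed point $z_0$ at every index in $I$. Let $\Delta_j(I)$ be the diameter of the set of vectors $\widehat t_{\le j}$ over all refills. Both are independent of $(Z_i)_{i\in I}$. We prove by induction on $j$ that, for $n\le J+1-j$,
\begin{equation}
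d_j(n):=\E\big[\Delta_j(I)\one_{\cE_I}\big]\le C/m.
\label{eq:sens}
\end{equation}
The induction starts from $d_0=0$.

\emph{Averaging steps.} For $i\notin I$ put $I'=I\cup\{i\}$. On $\cE_{I'}$, the values of $\psi_j(\widehat t,Z_i)$ over the refills of $I$ have diameter at most
\[
2\,\Omega_j\big(t^\circ(I'),\Delta_{j-1}(I'),Z_i\big).
\]
The first two arguments and $\cE_{I'}$ are independent of $Z_i$, so the conditional mean is at most $2K\Delta_{j-1}(I')$. On $\cE_I\setminus\cE_{I'}$ the diameter is at most $2K$. Averaging over $i$ gives
\[
d_j(n)\le d_{j-1}(n)+2Kd_{j-1}(n+1)+C/m.
\]

\emph{Quantile steps.} Work on $\cE_I$ and clip all scores to $V_j$. Put $f=\psi_j(t^\circ,\cdot)$ and $\delta=K\Delta_{j-1}(I)$, so that the score of every refill is uniformly within $\delta$ of $f$. Let $T_1\le\cdots\le T_{m-n}$ be the values of $f$ on the observations outside $I$. Set $a=\lceil\beta_jm\rceil-n-2$ and $b=\lfloor\beta_jm\rfloor+2$. Every refill then satisfies
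\begin{equation}
\widehat t_j\in[T_a-\delta,\,T_b+\delta].
\label{eq:sandwich}
\end{equation}
The interval $H=[T_a-2\delta,\,T_b+2\delta]$ lies in the interior of $V_j$.

Fix $i\in I$. Given the observations outside $I$, the probability that $f(Z_i)$ is within $2\delta$ of $T_a$ or $T_b$ is at most $8K\delta$. Suppose that $f(Z_i)$ lies elsewhere in $H$. Then, in the actual sample, at least $a$ fitted scores are strictly below that of $Z_i$, and at least $m-n-b+1$ are strictly above it. In any sample, at most $b-a+n-1\le2n+3$ indices have this property. Since the program is symmetric in the observations,
\begin{equation}
\Prb\{\cE_I,\ f(Z_i)\in H\}\le8K^2d_{j-1}(n)+(2n+3)/m.
\label{eq:band}
\end{equation}
By the lower density bound, the left side is at least $\E[|H|\one_{\cE_I}]/K$. Together with~\eqref{eq:sandwich}, this proves~\eqref{eq:sens}.

\paragraph{Coverage.}
Take $I=\{1\}$ and $j=J$. Replace $Z_1$ by an independent copy and refit. The event $A$ that the refitted region contains $Z_1$ has probability $\cov(P)$. On $\cE_I\cap\{f(Z_1)\notin H\}$, relation~\eqref{eq:sandwich} shows that the three events
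\[
A,\qquad\{\psi_J(\widehat t,Z_1)<\widehat t_J\},\qquad\{\psi_J(\widehat t,Z_1)\le\widehat t_J\}
\]
coincide. By symmetry, the second has probability at most $(k-1)/m$ and the third has probability at least $k/m$. Now~\eqref{eq:local} and~\eqref{eq:band} give $|\cov(P)-k/m|\le C/m$. \hfill$\square$

\subsection{Definable Families and Generic Laws}

Let $\cF$ be the family of sets and functions definable from the finitely many real constants of the problem, including the training data and random numbers. This family is countable. The real exponential field is o-minimal \citep{wilkie1996}, and we use three standard consequences \citep{dries1998,yomdin2004}.
\begin{itemize}[leftmargin=1.35em,itemsep=0.5mm]
\item \emph{Cell decomposition.} Given finitely many sets and functions in $\cF$, there is a finite partition into $C^1$ cells in $\cF$, compatible with the sets, on which the functions are $C^1$. A cell is built one coordinate at a time, as the graph of a function or an open band between two functions, possibly infinite. In particular, a definable set with empty interior is nowhere dense and Lebesgue-null.
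\item \emph{Definable choice.} A family of nonempty sets in $\cF$ has a selection in $\cF$. The same holds with additional constants.
\item \emph{Uniform volume bounds.} Sets of dimension at most $n$ that belong to one definable family and lie in a fixed ball have uniformly bounded $n$-dimensional volume.
\end{itemize}

\begin{lemma}
\label{lem:sets}
Let $(A_v)$ be a family in $\cF$ of bounded subsets of a Euclidean space, indexed by an open set $V\subset\R^n$. Outside a closed nowhere dense set in $\cF$, the sets are locally uniformly bounded and $v\mapsto\one_{A_v}\in L^1$ is locally Lipschitz.
\end{lemma}

\begin{proof}
Let $\Gamma$ be the boundary of $\{(v,z):z\in A_v\}$, and take a compatible cell decomposition. It suffices to work over an open base cell on which the radius of $A_v$ is continuous. Every point of $A_v\triangle A_{v'}$ lies in the fibre of $\Gamma$ over some point of the segment $[v,v']$.

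Along this segment, cells of $\Gamma$ of codimension at least two sweep out a null set. Consider a cell of codimension one, with normal $(n_v,n_z)$, where $n_z\ne0$. Let $L(v)$ be the supremum of $|n_v|/|n_z|$ over its fibre at $v$. By the area formula and the uniform volume bound, the cell sweeps out volume at most $C|v-v'|\sup_{[v,v']}L$. Since $L$ is definable, it remains to show that it is not infinite on an open set.

Otherwise, for some coordinate $i$, the ratio $|n_{v_i}|/|n_z|$ is unbounded on every fibre over a compact segment $v(s)$ parallel to that axis. Definable choice gives points $z_\eta(s)$ in these fibres at which the ratio exceeds $1/\eta$. The curve $(v(s),z_\eta(s))$ lies in the cell, so $|z_\eta'(s)|>1/\eta$ for all but finitely many $s$. The length of $z_\eta$ therefore diverges as $\eta\to0$, contradicting the uniform volume bound.
\end{proof}

\paragraph{Elementary properties of the scores.}
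After deleting a closed null set from $\cX$, we may assume that the network input and $G$ are continuous. The function $G$ is analytic in $y$, with $\|G\|\le C(1+y^4)$. Each score $f_\vartheta$ among $s$, $\rho_l$ and $R$ is continuous and analytic in $y$. For parameters $\vartheta,\vartheta'$ in a compact set,
\begin{equation}
cy^2-C\le f_\vartheta\le C(1+y^2),\qquad
|f_\vartheta-f_{\vartheta'}|\le C(1+y^2)|\vartheta-\vartheta'|.
\label{eq:scores}
\end{equation}
Thus level sets are null, sublevel sets are bounded, and clipped scores are locally Lipschitz in $\vartheta$, uniformly in $z$.

Near any level above $\inf f_\vartheta$, we also have
\begin{equation}
P\{f_\vartheta\in H\}\ge c|H|\qquad\text{for intervals }H,
\label{eq:lower}
\end{equation}
locally uniformly in $\vartheta$ and $P$. Indeed, for an open set of $x$, the Lipschitz function $y\mapsto f_\vartheta(x,y)$ crosses a neighbourhood of that level within a fixed bounded interval. Consequently, the population quantiles of these scores, and of $|s-\mu|$, are unique and depend continuously on the law and the score's parameters.

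\paragraph{Generic laws.}
List the steps of both candidates, with stages 1--4 first, and include the two averages $P_mR$. Split vector averages into scalar steps. Define
\[
(\varphi_j(t,z),\,a_j(t))=
\begin{cases}
(\psi_j(t,z),\ t_j)&\text{at an averaging step},\\
(\one\{\psi_j(t,z)\le t_j\},\ \beta_j)&\text{at a quantile step}.
\end{cases}
\]
Then $t(P)$ is the unique solution of the triangular system $P\varphi_j(t,\cdot)=a_j(t)$.

Call step $j$ \emph{forced} at $P$ if $t_j(P)=f(t_{<j}(P))$ for some $f\in\cF$, and \emph{free} otherwise. Call $P$ \emph{generic} if every forced step satisfies, at $t=t(P)$ and for some coefficients $c_l$,
\begin{equation}
\varphi_j(t,\cdot)=c_0+\sum_{l<j}c_l\varphi_l(t,\cdot)\ \text{ a.e.},\qquad
a_j(t)=c_0+\sum_{l<j}c_la_l(t).
\label{eq:redundant}
\end{equation}
At $t=t(P)$, the second identity follows from the first by integration.

\begin{lemma}
\label{lem:generic}
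The non-generic laws form a null set. If $P$ is generic, then every set in $\cF$ that contains $t(P)$ also contains $t(P')$ for all $P'$ near $P$. Moreover, $t(P)$ lies in a cell $\cC\in\cF$ that is a band in the free coordinates and a graph in the forced ones. On this cell, \eqref{eq:redundant} holds with $C^1$ coefficients for every forced step.
\end{lemma}

\begin{proof}
Write $\varphi_l=\varphi_l(t(P),\cdot)$ and $e_j=\max_{l\le j}|(P'-P)\varphi_l|$. Suppose that~\eqref{eq:redundant} holds at all forced steps up to $j$. We prove by induction that:
\begin{enumerate}[leftmargin=3em,itemsep=0.5mm]
\item[(G$_j$)] each set in $\cF$ containing $t_{\le j}(P)$ contains $t_{\le j}(P')$ for $P'$ near $P$;
\item[(L$_j$)] $|t_{\le j}(P')-t_{\le j}(P)|\le Ce_j$ for $P'$ near $P$.
\end{enumerate}
Assume both statements for $j-1$, and write $t=t_{<j}(P)$ and $t'=t_{<j}(P')$. Cell decomposition and (G$_{j-1}$) give $|f(t')-f(t)|=O(e_{j-1})$ for every $f\in\cF$ defined at $t$. Likewise, $\Leb(A_t\triangle A_{t'})=O(e_{j-1})$ for every family of bounded sets in $\cF$. To see this, apply Lemma~\ref{lem:sets} on a cell of least dimension among those in $\cF$ containing $t$. The exceptional set has smaller dimension and so cannot contain $t$.

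At an averaging step, these estimates and~\eqref{eq:scores} give
\[
P'|\psi_j(t',\cdot)-\psi_j(t,\cdot)|=O(e_{j-1}).
\]
At a quantile step, the clipped scores differ uniformly by $O(e_{j-1})$. By~\eqref{eq:lower}, changing the law moves the quantile of a fixed score by $O(|(P'-P)\varphi_j|)$. This proves (L$_j$).

If step $j$ is free, every cell in $\cF$ containing $t_{\le j}(P)$ is a band in its last coordinate, so (G$_j$) follows by continuity. Suppose instead that $t_j(P)=f(t)$ and that~\eqref{eq:redundant} holds. The existence of such coefficients at $(t,f(t))$ is a condition on $t$ in $\cF$, because a definable set is null exactly when it has empty interior. The condition therefore holds at $t'$. Integrating against $P'$ gives $t_j(P')=f(t')$, and (G$_j$) follows.

For generic $P$, definable choice of the coefficients and one more cell decomposition now give $\cC$.

Finally, let $P$ be a non-generic value of a series prior. Let $j$ be its first forced step at which~\eqref{eq:redundant} fails, with $t_j(P)=f(t)$. The estimates above show that
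\[
\chi(P'):=P'\varphi_j\big((t',f(t')),\cdot\big)-a_j\big(t',f(t')\big)=(P'-P)\varphi_j+O(e_{j-1}).
\]
Also, $\chi(P')=0$ exactly when $t_j(P')=f(t')$. Some element of $L^2(P)$ is orthogonal to $1,\varphi_1,\ldots,\varphi_{j-1}$ and has inner product one with $\varphi_j$. Approximate it by a finite rational combination $h$ of the prior's functions $h_i$, and put $P_\eta\propto e^{\eta h}P$. Since
\[
(P_\eta-P)\varphi_l=\eta\operatorname{Cov}_P(h,\varphi_l)+O(\eta^2),
\]
a sufficiently good approximation gives $\chi(P_\eta)\ne0$ for all small $\eta\ne0$.

Thus the coefficient sequence $\xi$ of $P$ is an isolated point of the set $\{t_j=f(t_{<j})\}$ along the line in direction $h$. For fixed $(j,f,h)$, such points form a coanalytic, hence universally measurable, subset of $\ell^1$. This subset meets every line in direction $h$ in a countable set, so it has prior probability zero by Fubini's theorem. There are countably many triples $(j,f,h)$.
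\end{proof}

\subsection{Generic Laws Avoid the Singularities}

Fix a candidate, and let $\cA$ be the affine hull of $G(\cZ)$. The sample and population versions of $M_0$ and $M_1$ all lie in $\cA$. Extend $\Phi$ and $\Psi$ by constants where they are undefined on $\cA$, and then to all matrices by orthogonal projection onto $\cA$.

Apply cell decomposition to $\Phi$ and $\Psi$. Apply Lemma~\ref{lem:sets} to the sublevel sets of each score, indexed by $(M,c)\in\cA\times\R$, where $M$ is the input of $\Phi$ or $\Psi$. We obtain a closed nowhere dense set $S\subset\cA\times\R$ in $\cF$. Near any pair outside $S$, the maps $\Phi,\Psi$ are Lipschitz, and each score $f$ satisfies
\begin{equation}
\Leb\{c'<f\le c''\}\le C(c''-c').
\label{eq:upper}
\end{equation}
The fibre $S_M$ is finite for all $M$ in an open dense set $\cA^\circ\subset\cA$ belonging to $\cF$.

\begin{lemma}[Tail steering]
\label{lem:steer}
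Fix $P\in\cP$ and a sufficiently large $L$. For $Q$ near $P$ and $M\in\cA$ near $M_0(P)$, there is a law $Q'$ that agrees with $Q$ on $\{y\le L\}$ and has $M_0(Q')=M$. Moreover, $Q'\to P$ as $(Q,M)\to(P,M_0(P))$.
\end{lemma}

\begin{proof}
Consider bounded functions $v$ with integral zero and bounded support in $\{y>L\}$. At $P$, the matrices $\int vw(G-M_0)\,dz$ span the direction space of $\cA$. Otherwise some nonzero linear functional $\ell$ on that space would make $w\,\ell(G-M_0)$ constant on $\{y>L\}$. The constant is zero, as $y\to\infty$ shows. Analyticity in $y$ then gives $\ell(G-M_0)=0$ on $\cZ$, a contradiction.

Choose $v_1,\ldots,v_n$ that give a basis, and add $\sum_i\eta_iv_i$ to the density of $Q$. For large $L$, this leaves $q_0,\mu,\tau$ unchanged, and hence also the weight $w_Q$. The requirement becomes
\[
Q[w_Q(G-M)]+\sum_i\eta_i\int v_iw_Q(G-M)\,dz=0.
\]
The coefficient matrix converges to an invertible one, and the first term converges to zero.
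\end{proof}

Call $q_0,\mu,\mu\pm\tau$ (levels of $s$) and $q_l$ (a level of $\rho_l$) the \emph{early levels}.

\begin{lemma}
\label{lem:smooth}
At a generic law $P$, the population quantities satisfy the following.
\begin{enumerate}[label=(\roman*),leftmargin=2em,itemsep=0.5mm]
\item For each candidate, $(M_0,c)\notin S$ for every early level $c$, and $(M_1,q)\notin S$.
\item Either $PR^{\rm VI}\ne PR^{\rm MAP}$, or $R^{\rm VI}=R^{\rm MAP}$ on $\cZ$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:generic}, applied to complements, a condition in $\cF$ holds at $P$ whenever it holds at laws arbitrarily near $P$. Lemma~\ref{lem:steer} therefore gives $M_0(P)\in\cA^\circ$. In particular, the pilot states and early levels are continuous near $P$. Whether $Pu=0$ is also locally constant.

\emph{Step 1: holding the pilot averages fixed.}
Let $b$ be the vector of indicators from the quantile steps of stages 1 and 3. Put $\zeta_P=(1,b,u,uG)$, with population quantities taken at $P$. Let $W(P)$ be the span of the values $\zeta_P(z)$ at points outside the early level sets. At each such point, $\zeta_Q(z)=\zeta_P(z)$ for $Q$ near $P$, so $W(Q)\supset W(P)$. The dimension of $W$ is a function of the answers in $\cF$, so it is locally constant. Hence $W(Q)=W(P)$ near $P$.

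Choose small balls around points whose $\zeta_P$-values form a basis of $W(P)$. The integrals of $\zeta_P$ over these balls also form a basis, and $\zeta_Q=\zeta_P$ on the balls for $Q$ near $P$.

Given $(Q,M)$ near $(P,M_0(P))$, make three corrections, with $L$ beyond all the relevant sublevel sets.
\begin{enumerate}[leftmargin=1.6em,itemsep=0.5mm]
\item Use Lemma~\ref{lem:steer} to obtain $Q_1$ with $M_0(Q_1)=M$.
\item The vector $P\zeta_P-Q_1\zeta_{Q_1}$ is small and lies in $W(P)$. Add small multiples of the indicators of the balls to obtain $Q_2$ with $Q_2\zeta_{Q_1}=P\zeta_P$. The first coordinate shows that $Q_2$ has mass one.
\item Use Lemma~\ref{lem:steer} again to obtain $\widetilde Q$ with $M_0(\widetilde Q)=M$. Since $\zeta_{Q_1}=(1,0,\ldots,0)$ on $\{y>L\}$, we still have $\widetilde Q\zeta_{Q_1}=P\zeta_P$.
\end{enumerate}
The $b$-coordinates show that $\widetilde Q$ has the same early levels as $Q_1$. These are the levels computed under $Q$ from the fixed scores $s$ and $\rho_{\Phi_l(M)}$. The remaining coordinates give
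\begin{equation}
M_1(\widetilde Q)=M_1(P)+\lambda'\{M-M_0(P)\},
\label{eq:move}
\end{equation}
where $\lambda'=\lambda$ if $Pu>0$ and $\lambda'=1$ otherwise. Also, $\widetilde Q\to P$ as $(Q,M)\to(P,M_0(P))$.

\emph{Step 2: choosing the early levels.}
Choose $M$ so that both $M$ and the matrix $M'$ in~\eqref{eq:move} lie in $\cA^\circ$. This fixes the scores $s$, $\rho_l$ and $R$. For each $c\in S_{M'}$, define
\[
y_c(x)=\sup\{y:R(x,y)<c\}
\]
on the open set $\cX_c$ where this set of $y$ is nonempty. For $f\in\{s,\rho_1,\ldots,\rho_{N_0}\}$, the definable function $x\mapsto f(x,y_c(x))$ takes only finitely many values on sets of positive measure. Let $B$ be the finite set consisting of all these values and $S_M$.

For the fixed scores, each early level is continuous in $Q$ and is not constant on any open set. A quantile can be moved by reweighting its sublevel set. The levels $\mu\pm\tau$ can be moved by shifting mass between $\{\mu<s\le\mu+\tau\}$ and $\{s>\mu+\tau\}$, which preserves $\mu$. We may therefore choose $Q$, arbitrarily near $P$, so that all early levels avoid $B$.

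\emph{Step 3: choosing the final level.}
The law $\widetilde Q$ now satisfies~(i) unless its final level equals some $c\in S_{M'}$. In that case $\cX_c$ is nonempty. For almost every $x\in\cX_c$, the coordinates of $(\zeta_{\widetilde Q},w,wG)$ are continuous in $y$ at $y_c(x)$, by the choice of $B$. By analyticity, $\one\{R\le c\}$ jumps there from one to zero. It is therefore not almost everywhere equal to a linear combination of those coordinates.

Hence some bounded function with bounded support is orthogonal to all those coordinates, but not to $\one\{R\le c\}$. Adding a small multiple of it to the density preserves stages 1--4 and moves the final level out of the finite set $S_{M'}$. This proves~(i).

\emph{Step 4: separating the anchors.}
Put $f=R^{\rm VI}-R^{\rm MAP}$ at $P$. Suppose first that, on $\{y>L\}$, $f$ is outside the span of $1$ and the coordinates of $(w,wG)$ for both candidates. A small tail perturbation then changes $Pf$ while preserving stages 1--4 of both. The two population losses thus differ at laws arbitrarily near $P$, and hence at $P$.

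Otherwise, \eqref{eq:scores} gives $f(x,y)=c+O(e^{-y^3})$ as $y\to\infty$. The two predictive densities then satisfy
\[
\widehat p^{\rm MAP}(y\mid x)-e^c\,\widehat p^{\rm VI}(y\mid x)=O(e^{-y^3}).
\]
A nonzero finite combination of distinct Gaussian densities is asymptotic to one of its terms, so it cannot decay this fast. The left side is therefore identically zero, and integration gives $c=0$. This proves~(ii).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Start from a generic law. Shrink its cell $\cC$ so that Lemma~\ref{lem:smooth}(i) and the applicable alternative in Lemma~\ref{lem:smooth}(ii) hold throughout $\cC$. Arrange also that, for each candidate, the answer $Pu$ is either always positive or always zero on $\cC$. By Lemma~\ref{lem:generic}, all laws in an open neighbourhood have their answers in $\cC$.

Let $\cP^\circ$ be the union of these neighbourhoods. It is open and has null complement. It is dense because every ball supports a series prior. Fix $P$ in one of the neighbourhoods.

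\paragraph{Each candidate has error $O(1/m)$.}
The quantile steps of stages 1 and 3 satisfy condition~(b) by~\eqref{eq:scores}, \eqref{eq:lower} and~\eqref{eq:upper}. The function $(w,wG)$ is bounded and locally Lipschitz in $(q_0,\tau)$, uniformly in $z$. The function $(u,uG)$ is bounded and has bounded support. When the answers move by $\delta$, it changes only where $|\rho_l-q_l|\le C\delta$ for some $l$. This set has probability $O(\delta)$ by~\eqref{eq:upper}. Thus stages 1--4 are $K$-regular for some $K$.

If $Pu>0$, then $M_1$ is locally Lipschitz in the answers. The final quantile step is regular as well, and Theorem~\ref{thm:regular} applies.

Suppose instead that $P'u=0$ for all $P'$ near $P$. Let $M\in\cA$ be near $M_0(P)$, let $\rho_l=\rho_{\Phi_l(M)}$, and let $c$ range over a small open interval around $q_1(P)$. Reweight $\{\rho_1\le c\}$ and its complement to give the former mass $1-\alpha$, and apply Lemma~\ref{lem:steer}. This produces a nearby law with $M_0=M$ and $q_1=c$. Since $u$ vanishes almost everywhere under that law,
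\begin{equation}
\{\rho_1\le c\}=\{\rho_l\le\gamma_l(c)\}
\label{eq:same}
\end{equation}
up to a null set, for some $\gamma_l(c)$. Equating Lebesgue volumes shows that $\gamma_l$ is continuous and strictly increasing.

By continuity of the scores, $\rho_1(z)<c$ implies $\rho_l(z)\le\gamma_l(c)$, and $\rho_1(z)>c$ implies $\rho_l(z)\ge\gamma_l(c)$. Varying $c$ shows that~\eqref{eq:same} holds exactly. On the localisation event of Appendix~\ref{app:regular}, all pilot regions therefore contain the same guide points, and $P_mu=0$. Except with probability $O(1/m)$, the candidate agrees with the regular program that sets $M_1=M_0$. Theorem~\ref{thm:regular} applies to that program.

\paragraph{Distinct population losses.}
Suppose that $PR^{\rm VI}\ne PR^{\rm MAP}$. Use~\eqref{eq:scores}, \eqref{eq:local} with small $\varepsilon$, and Chebyshev's inequality, recalling that $Py^4<\infty$. They show that SCOPE selects the candidate with the smaller population loss, except with probability $O(1/m)$. This proves the theorem in this case.

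\paragraph{Identical population predictives.}
It remains to treat the case $R^{\rm VI}=R^{\rm MAP}$ throughout $\cC$. Keep only stages 1--4 of both candidates, and project $\cC$ accordingly. For $t$ near $t(P)$, let $\pi(t)$ be the point of $\cC$ with the same free coordinates. The map $\pi$ is Lipschitz and fixes $t(P)$.

All expectations below are restricted to a small neighbourhood $\{|\widehat t-t(P)|\le\varepsilon\}$, where the integrands are bounded. By~\eqref{eq:local}, restricting further to $\cE_{\{1\}}$ changes them by $O(1/m)$. Write $A\approx B$ if $\E|A-B|=O(1/m)$. We claim that
\begin{equation}
\widehat t\approx\pi(\widehat t).
\label{eq:near}
\end{equation}

Take $t^\circ$ and the diameter $\Delta$ from Appendix~\ref{app:regular}, with $I=\{1\}$. They are independent of $Z_1$, and they satisfy $|\widehat t-t^\circ|\le\Delta$ and $\Delta\approx0$. By regularity, each $\varphi_l$ has expected oscillation $O(\delta)$ over a ball of radius $\delta$. Using symmetry and conditioning on $Z_2,\ldots,Z_m$, we obtain
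\begin{equation}
\E\,P_m\big|\varphi_l(\kappa(\widehat t),\cdot)-\varphi_l(\kappa'(\widehat t),\cdot)\big|
\le C\,\E|\kappa(\widehat t)-\kappa'(\widehat t)|+C/m
\label{eq:decouple}
\end{equation}
for Lipschitz maps $\kappa,\kappa'$ fixing $t(P)$. Only the coordinates on which $\varphi_l$ depends enter the right side. The same conditioning shows that the first identity in~\eqref{eq:redundant}, evaluated at $(\pi(\widehat t),Z_1)$, has mean absolute error $O(1/m)$, since it holds almost surely at $(\pi(t^\circ),Z_1)$. Finally, $P_m\varphi_l(\widehat t,\cdot)\approx a_l(\widehat t)$ for every $l$. At a quantile step this follows from~\eqref{eq:band}, which bounds the expected fraction of scores equal to the threshold.

We prove~\eqref{eq:near} one coordinate at a time. Free coordinates agree exactly. At a forced step $j$, the preceding facts and the induction hypothesis give
\[
P_m\varphi_j(\pi(\widehat t),\cdot)\ \approx\ c_0+\sum_{l<j}c_la_l(\pi(\widehat t))=a_j(\pi(\widehat t)).
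\]
For an average, \eqref{eq:decouple} now yields $\widehat t_j\approx\pi(\widehat t)_j$. For a quantile, it yields
\[
P_m\{\psi_j(\widehat t,\cdot)\le\pi(\widehat t)_j\}\ \approx\ \beta_j\ \approx\ P_m\{\psi_j(\widehat t,\cdot)\le\widehat t_j\}.
\]
By symmetry, the score of $Z_1$ lies between these two thresholds with probability $O(1/m)$. The lower density bound shows that this probability is at least $K^{-1}\E(|t_j^\circ-\pi(t^\circ)_j|-C\Delta)$. Hence $\widehat t_j\approx\pi(\widehat t)_j$, proving~\eqref{eq:near}.

The two scores agree at $\pi(\widehat t)$. After clipping, the two fitted scores therefore differ uniformly by at most $C|\widehat t-\pi(\widehat t)|$, and so do their thresholds, outside an event of probability $O(1/m)$. By~\eqref{eq:upper} and~\eqref{eq:near}, the symmetric difference of the two regions has expected $P$-measure $O(1/m)$. Selecting between them changes the coverage by $O(1/m)$. \hfill$\square$

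\subsection{Proof of Theorem~\ref{thm:general}}

Bound~\eqref{eq:lower} holds for the final score near each interior value of its range, by integration along parallel segments in the cube. The proof of Lemma~\ref{lem:generic} then applies unchanged, with the Lipschitz property of the $F_j$ in place of~\eqref{eq:scores}.

Consider a generic law. The final region has probability $1-\alpha$, so its indicator is not almost everywhere equal to a continuous function on the cube. The last step therefore violates~\eqref{eq:redundant} and must be free. Choose $\cC$ so that every $\Theta_j$ is $C^1$ on it. Apply Lemma~\ref{lem:sets} to the final regions, indexed by the free coordinates of $\cC$. The population answers avoid the exceptional set, since otherwise some free coordinate would be a function in $\cF$ of earlier ones. By Lemma~\ref{lem:generic}, the answers of all nearby laws also lie in $\cC$ and avoid that set.

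At any such law, form a reduced program that keeps the free steps and computes the forced answers from the graph functions of $\cC$. Its functions are locally Lipschitz in the answers, uniformly in $z$. Its final score has a density bounded above by Lemma~\ref{lem:sets} and below by~\eqref{eq:lower}. The reduced program is therefore regular.

By~\eqref{eq:local}, its answers lie in $\cC$ except with probability $O(1/m)$. The identities~\eqref{eq:redundant} involve only continuous functions of $z$, so they hold everywhere and can be integrated against $P_m$. By induction, the original and reduced programs return the same answers on this event. Apply Theorem~\ref{thm:regular}, and define $\cP^\circ$ as before. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:sharp}}

Put $f=R_1-R_2$. For mixtures of unit-variance Gaussians, $f$ is Lipschitz. The ordering of the extreme states gives $f(y)\to\pm\infty$ as $y\to\pm\infty$. Given the guide set, the coverage $U_\kappa$ of candidate $\kappa\in\{1,2\}$ is the $k$th order statistic of $m$ independent uniform variables. In particular, $\E U_\kappa=k/(m+1)$.

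\paragraph{Part (i).}
Choose $y_1$ very negative and $y_2>0$ with $R_1(y_2)=R_1(y_1)+1$. Then
\[
R_2(y_1)-R_2(y_2)=f(y_2)-f(y_1)-1>0.
\]
Thus the two scores order two short intervals $I_1\ni y_1$ and $I_2\ni y_2$ in opposite ways. Let $X$ be uniform and independent of $Y$, and let $Y$ have law
\[
\tfrac{1-\eta}2\operatorname{Unif}(I_1)+\tfrac{1-\eta}2\operatorname{Unif}(I_2)+\eta\,\mathcal N(a,1),
\qquad 0<\eta<\min(\alpha,1-\alpha).
\]
By the intermediate value theorem, some $a$ gives $Pf=0$. This law belongs to $\cP$.

Let $A_\kappa=\{R_\kappa\le c_\kappa\}$ have probability $1-\alpha$. If $A_1=A_2$ almost surely, the opposite orderings force this set to contain both intervals or to miss both, up to null sets. Its probability would be at least $1-\eta$ or at most $\eta$. Hence $P(A_1\triangle A_2)>0$.

The representation of \citet{bahadur1966} gives
\[
\sqrt m\,\{U_\kappa-(1-\alpha)\}=-\sqrt m\,(P_m-P)\one_{A_\kappa}+o_P(1),
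\]
and the left side is bounded in $L^2$. SCOPE selects the first candidate when $P_mf<0$. By the joint central limit theorem and uniform integrability,
\[
\sqrt m\,\{\cov(P)-(1-\alpha)\}\ \longrightarrow\
\frac{\operatorname{Cov}_P(\one_{A_1}-\one_{A_2},f)}{\sqrt{2\pi\operatorname{Var}_Pf}}.
\]
We have $f<c_1-c_2$ on $A_1\setminus A_2$ and $f>c_1-c_2$ on $A_2\setminus A_1$. Since $P(A_1)=P(A_2)$, the covariance equals
\[
-P\big[\,|f-c_1+c_2|\,\one_{A_1\triangle A_2}\big]<0.
\]

\paragraph{Part (ii).}
Since $Pf^4<\infty$, the sign of $P_mf$ differs from that of $Pf$ with probability $O(m^{-2})$. Hence $\cov(P)=k/(m+1)+O(m^{-2})$. For at least one of any two consecutive values of $m$, the rounding error $k-(m+1)(1-\alpha)$ is at least $\min(\alpha,1-\alpha)$. \hfill$\square$

\end{document}
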